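# Certificates for Almost Sure Reachability beyond Feller Systems and Open Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when almost sure reachability for a stochastic differential equation (SDE) can be certified at all initial states at once. The setting is a strong Markov family of non-explosive solutions with Borel coefficients, and a target that is a countable union of closed sets. We replace the drift and variant functions of Kordabad, Majumdar and Soudjani by one function that satisfies one generator inequality and bounds the tail of the hitting time. Such a certificate exists for a set of initial states if and only if the tails from these states have a common decay rate. For an almost surely reachable target, this holds on the whole space in four cases: weak Feller systems with an open target, strong Feller systems, scalar systems, and systems with locally bounded coefficients whose noise covariance is everywhere invertible with a locally integrable inverse determinant. A planar example shows that $L^1$ cannot be replaced here by $L^p$ with $p<1$. A stable linear SDE in dimension three has an almost surely reachable compact target for which every such certificate misses a residual set of initial states.

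## 1. Introduction

Many questions about a noisy dynamical system come down to whether it enters a given set with probability one. A certificate settles such a question through inequalities on functions of the state. A converse theorem guarantees that there is a certificate to be found.

Kordabad, Majumdar and Soudjani [1] proved that a *drift* function and a *variant* function are sufficient and necessary for almost sure reachability in SDEs. Their necessity theorem assumes locally bounded coefficients, the weak Feller property, and a bounded open target. Discontinuous dynamics can violate the Feller property, and points and surfaces are not open. One may therefore ask whether these hypotheses come from the proof or from the problem.

We show that neither the Feller property nor openness can simply be deleted. We then identify the exact condition that takes their place.

**Related works.** The rule of [1] adapts the discrete-time rule of [2]. Converse drift conditions go back to [3] for countable chains and to [4, Theorem 9.4.2] for Feller chains, and we use their device of summing functions that are small on growing sets. For discrete-time systems with regularity assumptions, a single Lyapunov function characterizes recurrence of a bounded open set [5].

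The closest work after [1] is [6], which treats temporal specifications with closed targets for locally Lipschitz SDEs of linear growth. Its certificates are stated on the transition kernel of a sampled process and are complete for each initial state or initial distribution. We ask when one certificate serves all initial states. Converse barrier conditions for reach-avoid probabilities are given in [7] for uniformly elliptic SDEs on bounded smooth domains.

A supermartingale whose progress depends on its own value is used for probabilistic programs in [8]. Drift inequalities of this kind give passage-time moments in [9] and subgeometric rates in [10], and we take from [10] the idea of linking the progress rate to a function of time by an ordinary differential equation. Our common decay condition is a form of the equal convergence of [11].

**Contributions.** Under Assumption 1 below, and for targets that are countable unions of closed sets, we prove the following.

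i) A single *ranking certificate* bounds the tail of the hitting time (Theorem 1). It exists on a set of initial states exactly when that set has a common tail (Theorem 2). It exists on the whole space whenever a drift–variant pair does (Proposition 1).

ii) Ranking certificates are complete on the whole space in the four cases listed in the abstract (Theorem 3). For locally bounded coefficients and bounded targets, the necessity theorem of [1] itself extends to the strong Feller case and the integrable case. Under the hypotheses of [1], one continuous function yields both the drift and the variant (Theorem 4).

iii) Without the Feller property, a drift may not exist (Section 2). The integrability exponent is sharp in the plane (Theorem 5). Openness cannot be dropped even for linear SDEs (Theorem 6).

**Outline.** Section 2 gives a reachable target without a drift certificate. Section 3 fixes the setting, and Section 4 contains the positive results. Section 5 returns to the example. Sections 6 and 7 give the counterexamples for non-degenerate and linear SDEs, and Section 8 concludes.

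**Notation.** The state space is $X=\mathbb R^n$, and matrices carry the Frobenius norm. A function is *norm-like* if its sublevel sets are bounded. An $F_\sigma$ set is a countable union of closed sets; open, closed and semialgebraic sets are $F_\sigma$. A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. We use Dini's theorem in the following form: upper semicontinuous functions that decrease pointwise to zero do so uniformly on compact sets.

## 2. Example: Reachability without a Drift Certificate

For $z\in(0,1)$, let $\omega_k(z)$ be $+1$ if the $k$-th binary digit of $z$ is $1$, and $-1$ otherwise. Dyadic numbers are given their terminating expansion. Let $\Theta$ be the Borel set of those $z$ for which $\omega_1(z)+\dots+\omega_k(z)\le0$ for infinitely many $k$. Put $b(y,z):=\omega_k(z)$ if $z\in\Theta$ and $k-1\le y<k$ with $k\ge1$, and $b(y,z):=0$ in all other cases. Consider

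$$
\mathrm dy=b(y,z)\,\mathrm dt+\mathrm dW,\qquad
\mathrm dz=\big(\min\{1,(-z)^+\}-\min\{1,(z-1)^+\}\big)\mathrm dt. \tag{1}
$$

The coordinate $z$ is constant if it starts in $[0,1]$. Otherwise it approaches $[0,1]$ without entering it. Thus $y$ solves a scalar equation with a fixed bounded drift, and (1) is well posed by Girsanov's theorem. The scale function

$$
S_z(y)=\int_0^y\exp\Big(-2\int_0^v b(u,z)\,\mathrm du\Big)\mathrm dv
$$

tends to $\pm\infty$ as $y\to\pm\infty$, for every $z$. Hence $y$ returns to zero at arbitrarily large times [12, Proposition 5.5.22], and the open disc $G$ of radius $2$ about the origin is reached almost surely from every state.

These returns can be arbitrarily slow. For an integer $a\ge2$ and $z\in\Theta$, the probability that $y$ moves from $a+1$ to $k$ before $a$ is

$$
\pi_k(z)=\frac{S_z(a+1)-S_z(a)}{S_z(k)-S_z(a)} .
$$

We claim that for every sequence $m_k\to\infty$ there is $z\in\Theta$ with

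$$
\limsup_{k\to\infty} m_k\,\pi_k(z)=\infty. \tag{2}
$$

Build the digits of $z$ in rounds. In round $j$, append ones until $S_z(k)<m_k/j$ at the current length $k$. This happens because $S_z$ stays bounded along an infinite run of ones. Then append zeros until the sum of the signs is non-positive. Use at least one digit of each kind in every round. The resulting $z$ lies in $\Theta$ and satisfies (2).

A drift certificate is a norm-like function $V\ge0$ whose expectation does not increase before the process enters a compact set $C$. Suppose one exists. Choose $a$ with $C\subset\{y<a\}$, and put $m_k:=\inf_zV(k,z)$, so that $m_k\to\infty$. Stopping when $y$ leaves $(a,k)$ gives $m_k\pi_k(z)\le V(a+1,z)$ for all $z\in\Theta$ and $k>a+1$. This contradicts (2). Therefore (1) has no drift certificate.

## 3. Preliminaries and Background

We study the SDE

$$
\mathrm dx(t)=f(x(t))\,\mathrm dt+g(x(t))\,\mathrm dW(t) \tag{3}
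$$

with Borel functions $f:X\to\mathbb R^n$ and $g:X\to\mathbb R^{n\times m}$.

**Assumption 1 (Markov Solutions).** For each $x\in X$, we are given the law $\mathbb P_x$ of a weak solution of (3) on $[0,\infty)$ that starts at $x$. The map $x\mapsto\mathbb P_x$ is Borel, and the family is strong Markov for the usual augmented filtration.

Uniqueness in law is not required. A well-posed SDE with bounded coefficients satisfies Assumption 1 [13, Theorems 4.4.2 and 4.4.6]. The next assumption is used only where stated.

**Assumption 2 (Local Boundedness).** The functions $f$ and $g$ are bounded on bounded sets.

Write $P_tv(x):=\mathbb E_xv(x(t))$. The system is *weak Feller* if $P_tv$ is continuous for all $t>0$ and all bounded continuous $v$. It is *strong Feller* if this holds for all bounded Borel $v$.

Let $\sigma_A:=\inf\{t\ge0:x(t)\in A\}$. Throughout, the target $G$ is an $F_\sigma$ set, and

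$$
\sigma:=\sigma_G,\qquad q_t(x):=\mathbb P_x(\sigma>t).
$$

The time $\sigma$ is a countable infimum of hitting times of closed sets. It is therefore a Borel function of the path, and $q_t$ is Borel. We call $G$ *almost surely reachable* if $\mathbb P_x(\sigma<\infty)=1$ for all $x$.

**Definition 1 (Extended Generator).** Let $V:X\to[0,\infty]$ be Borel and let $\psi$ be Borel and locally bounded. We write $\mathcal A^{\rm e}V=\psi$ if

$$
\mathbb E_xV(x(\tau))=V(x)+\mathbb E_x\int_0^\tau\psi(x(s))\,\mathrm ds \tag{4}
$$

whenever $V(x)<\infty$ and $\tau$ is a bounded stopping time that does not exceed the exit time from some ball. We add the words *up to $\sigma$* if (4) is required only when also $\tau\le\sigma$.

Under Assumption 2, a non-negative $V\in C^2$ has $\mathcal A^{\rm e}V=f^\top\nabla V+\frac12\operatorname{tr}(g^\top\nabla^2V\,g)$.

We recall the rule of [1] in the form given in its revised version. A *drift–variant pair* consists of real-valued Borel functions $V\ge0$ and $U$, with $\{U\le0\}\subseteq G$, that satisfy the following conditions.

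**V1: Drift.** $V$ is norm-like, and $\mathcal A^{\rm e}V\le d\,\mathbf 1_C$ for a constant $d>0$ and a compact set $C$ on which $V$ is bounded.

**V2: Variant.** For every $r>0$ there are $H\ge0$ and $\delta,h,\epsilon>0$ such that $V\le r$ implies $U\le H$, and

$$
0<U(x)\le H\ \Longrightarrow\ \mathbb P_x(\sigma_L<h)\ge\epsilon,\qquad L:=\{U\le (U(x)-\delta)^+\}.
$$

In [1], the function $\psi$ may depend on the ball. This makes no difference here, since the only consequence of the generator inequality in **V1** that we use is

$$
\mathbb E_xV(x(\tau))\le V(x)+d\,\mathbb E_x\int_0^\tau\mathbf 1_C(x(s))\,\mathrm ds \tag{5}
$$

for bounded stopping times $\tau$. It follows by Fatou's lemma in either case. The first version of [1] asked for progress at a fixed time:

$$
V(x)\le r,\ U(x)>0\ \Longrightarrow\ \mathbb P_x\big(U(x(h))\le U(x)-\delta\big)\ge\epsilon. \tag{6}
$$

## 4. Ranking Certificates for Almost Sure Reachability

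A *rate* is a continuous non-increasing function $\alpha:[0,\infty)\to(0,\infty)$. Its *gauge* $\varphi$ is the inverse of $r\mapsto\int_0^r\mathrm dv/\alpha(v)$, so that $\varphi'=\alpha(\varphi)$. The gauges are exactly the concave $C^1$ functions on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(\infty)=\infty$.

**R: Ranking certificate.** A Borel function $V:X\to[0,\infty]$ is a *ranking certificate* with rate $\alpha$ if $\mathcal A^{\rm e}V=\psi$ up to $\sigma$, where

$$
\psi\le-\alpha(V)\qquad\text{on }\{V<\infty\}\setminus G .
$$

The states that it certifies are those where it is finite. The rate may tend to zero, which allows hitting times of infinite mean.

**Theorem 1 (Sufficiency).** *Under Assumption 1, let $V$ be a ranking certificate with rate $\alpha$ and gauge $\varphi$. Then*

$$
\mathbb P_x(\sigma>t)\le\frac{V(x)}{\varphi(t)}\qquad\text{for all }x\in X,\ t>0. \tag{7}
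$$

*In particular, $\mathbb P_x(\sigma<\infty)=1$ wherever $V(x)<\infty$.*

**Proof.** We sample the process at exponential times and compare it with the implicit Euler scheme for $\varphi'=\alpha(\varphi)$.

Let $V(x)<\infty$. By (4), $V(x(s))<\infty$ almost surely on $\{s<\sigma\}$. Letting the ball in (4) increase to $X$ gives

$$
\mathbb E_x[V(x(t));t<\sigma]+\mathbb E_x\int_0^{t\wedge\sigma}\alpha(V(x(s)))\,\mathrm ds\le V(x).
$$

Replace $t$ by an independent exponential time $\xi$ of mean $h$. Since $\mathbb P(\xi>s)$ is $h$ times the density of $\xi$, we obtain

$$
\mathbb E_x\big[V(x(\xi))+h\,\alpha(V(x(\xi)));\ \xi<\sigma\big]\le V(x). \tag{8}
$$

Define $b_0=0$ and $b_{k+1}=b_k+h\alpha(b_{k+1})$. This equation has a unique solution because $b\mapsto b-h\alpha(b)$ is continuous, strictly increasing and unbounded. For $p\in[0,1]$ and $v\ge0$,

$$
b_kp\le v\ \Longrightarrow\ b_{k+1}p\le v+h\alpha(v). \tag{9}
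$$

This is clear if $v\ge b_{k+1}$, and otherwise it follows from $\alpha(v)\ge\alpha(b_{k+1})$.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and put $p_k(x):=\mathbb P_x(\sigma>\xi_1+\dots+\xi_k)$. The Markov property gives $p_{k+1}(x)=\mathbb E_x[p_k(x(\xi));\xi<\sigma]$. By (8), (9) and induction, $b_kp_k\le V$ on $X$ for all $k$.

Now take $h=t/k$ and let $k\to\infty$. The sum $\xi_1+\dots+\xi_k$ tends to $t$ in probability, so $\liminf_k p_k(x)\ge q_t(x)$. Moreover,

$$
t=\sum_{j<k}\frac{b_{j+1}-b_j}{\alpha(b_{j+1})}
$$

is a Riemann sum for $\int_0^{b_k}\mathrm dv/\alpha(v)$, with mesh at most $h\alpha(0)$ and with $b_k\le t\alpha(0)$. Hence $b_k\to\varphi(t)$, and (7) follows. ∎

The bound (7) has the same time dependence at every state. This turns out to be the only obstruction to the existence of a certificate.

**Definition 2 (Common Tail).** A set $S\subseteq X$ has a *common tail* if there is $\beta:[0,\infty)\to(0,1]$ with $\beta(t)\to0$ such that $q_t(x)=O(\beta(t))$ as $t\to\infty$ for each $x\in S$. The implied constant may depend on $x$ in any way.

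A set on which $q_t\to0$ uniformly has a common tail. The property is preserved under countable unions, by taking $\beta=\sum_{j\ge1}2^{-j}\beta_j$.

**Theorem 2 (Necessity and Exact Characterization).** *Under Assumption 1, for every gauge $\varphi$ the function $V(x):=2\,\mathbb E_x\varphi(\sigma)$ is a ranking certificate with rate $\varphi'\circ\varphi^{-1}$. Moreover, the following are equivalent for every $S\subseteq X$:*

1. *Some ranking certificate is finite on $S$.*
2. *$S$ has a common tail.*
3. *Some gauge satisfies $\mathbb E_x\varphi(\sigma)<\infty$ for all $x\in S$.*

**Proof.** Put $\psi(x):=-2\,\mathbb E_x[\varphi'(\sigma);\sigma<\infty]$, which is bounded and Borel. Let $V(x)<\infty$, and let $\tau\le\sigma$ be a bounded stopping time. The path shifted by $\tau$ has hitting time $\sigma-\tau$. The strong Markov property and Fubini's theorem give

$$
\begin{aligned}
\mathbb E_xV(x(\tau))&=2\,\mathbb E_x\varphi(\sigma-\tau)
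=V(x)-2\,\mathbb E_x\int_0^\tau\varphi'(\sigma-s)\,\mathrm ds\\
&=V(x)+\mathbb E_x\int_0^\tau\psi(x(s))\,\mathrm ds .
\end{aligned}
$$

By Markov's inequality, $\varphi(\sigma)\le V(x)$ with probability at least $1/2$. On this event, $\varphi'(\sigma)=\alpha(\varphi(\sigma))\ge\alpha(V(x))$, where $\alpha=\varphi'\circ\varphi^{-1}$. Hence $\psi(x)\le-\alpha(V(x))$. This proves the first statement and the implication $3\Rightarrow1$. Theorem 1 gives $1\Rightarrow2$.

For $2\Rightarrow3$, choose $t_k\ge k$ with $\beta(t_k)\le2^{-k}$. Put $\lambda_k:=2^{-k}/t_k$ and

$$
\varphi(t):=\sum_{k\ge1}\big(1-\mathrm e^{-\lambda_kt}\big).
$$

This is a gauge, and

$$
\mathbb E_x\varphi(\sigma)\le\sum_{k\ge1}\big(2^{-k}+q_{t_k}(x)\big), \tag{10}
$$

which is finite for $x\in S$. ∎

**Corollary 1.** *Let Assumption 1 hold.*

1. *For an initial distribution $\mu$, we have $\mathbb P_\mu(\sigma<\infty)=1$ if and only if some ranking certificate is $\mu$-integrable.*
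2. *If $q_t(x)=O(t^{-p})$ for each $x\in S$, where $0<p\le1$, then for every $0<p'<p$ there is a ranking certificate that is finite on $S$ and has gauge $(1+t)^{p'}-1$.*

**Proof.** In part 1, sufficiency is Theorem 1. For necessity, choose $t_k\ge k$ with $\mathbb P_\mu(\sigma>t_k)\le2^{-k}$ and integrate (10). Part 2 follows from Theorem 2, since $\mathbb E_x\sigma^{p'}<\infty$ on $S$. ∎

Thus the rule is complete for each initial distribution with no regularity assumption, and it recovers polynomial tail exponents in $(0,1]$ up to an arbitrarily small loss. The next result shows that nothing is lost by using one function in place of two.

**Proposition 1.** *Under Assumption 1, if a drift–variant pair exists, then $X$ has a common tail. Hence there is an everywhere finite ranking certificate.*

**Proof.** Fix $r$ and the constants of **V2**. We claim that $U(x)\le\min\{j\delta,H\}$ implies $\mathbb P_x(\sigma\le jh)\ge(\epsilon/2)^j$. This is clear if $U(x)\le0$, which covers $j=0$. Otherwise we use the section theorem [14, Chapter IV], as in [1]. It gives a stopping time $\tau$ such that $\tau<h$ and $x(\tau)\in L$ with probability at least $\epsilon/2$. The claim follows by induction and the strong Markov property. Consequently, there are $T_r,p_r>0$ with

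$$
\mathbb P_x(\sigma\le T_r)\ge p_r\qquad\text{on }\{V\le r\}.
$$

By (5), the sequence $V(x(jT_r\wedge\sigma_C))$ is a non-negative supermartingale. The maximal inequality and the Markov property give

$$
\mathbb P_x(\sigma\wedge\sigma_C>kT_r)\le V(x)/r+(1-p_r)^k .
$$

Since $r$ is arbitrary, the tails of $\sigma\wedge\sigma_C$ tend to zero uniformly on each sublevel set of $V$.

Let $\ell:=\lim_{t\to\infty}\sup_Cq_t$, with $\ell=0$ if $C$ is empty. The strong Markov property at $\sigma_C$ gives

$$
\lim_{t\to\infty}\ \sup_{\{V\le r\}}q_t\le\ell\qquad\text{for every }r. \tag{11}
$$

Choose $r_0>0$ with $V\le r_0$ on $C$, and put $T:=T_{r_0}$. For $x\in C$, inequality (5) yields

$$
q_{T+t}(x)\le(1-p_{r_0})\sup_{\{V\le r\}}q_t+\frac{r_0+dT}{r}.
$$

Letting $t\to\infty$ and then $r\to\infty$ gives $\ell\le(1-p_{r_0})\ell$, so $\ell=0$. By (11), $X$ is a countable union of sets on which $q_t\to0$ uniformly. ∎

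We next look for systems in which reachability forces a common tail. We consider four cases.

- **(A)** The system is weak Feller and $G$ is open.
- **(B)** The system is strong Feller.
- **(C)** Assumption 2 holds, $\det(gg^\top)>0$ at every point, and $1/\det(gg^\top)$ is locally integrable.
- **(D)** $n=1$.

Two lemmas are needed. Write $M_hv:=h^{-1}\int_0^hP_sv\,\mathrm ds$.

**Lemma 1.** *Let Assumption 1 and (C) hold, and let $K$ be compact. There is a constant $c_K$ such that*

$$
\limsup_{j\to\infty}\ \sup_KM_hv_j\le c_Kh
$$

*for all $h\in(0,1]$ and all Borel functions $v_j:X\to[0,1]$ that tend to zero pointwise.*

**Proof.** Let $K'$ be the closed $1$-neighborhood of $K$, and let $T$ be the first time the path is at distance $1$ from its start. Doob's inequality gives $\mathbb P_x(T\le h)\le c_Kh$ on $K$.

Krylov's estimate [15] states that, for an Itô process whose coefficients are bounded up to $T$ and for Borel $u\ge0$,

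$$
\mathbb E\int_0^{1\wedge T}\big(\det(gg^\top)^{1/(n+1)}u\big)(x(s))\,\mathrm ds\le N\|u\|_{L^{n+1}},
$$

where $N$ depends only on $n$ and the bound. Take $u=v_j\det(gg^\top)^{-1/(n+1)}\mathbf 1_{K'}$. Then

$$
\sup_KM_hv_j\le c_Kh+\frac Nh\Big(\int_{K'}\frac{v_j^{\,n+1}}{\det(gg^\top)}\,\mathrm dx\Big)^{1/(n+1)} .
$$

The integral tends to zero by dominated convergence. ∎

**Lemma 2.** *Under Assumptions 1 and 2, if the system is weak Feller, then $x\mapsto\mathbb P_x$ is weakly continuous as a map into laws on $C([0,\infty);X)$.*

**Proof.** Let $x_j\to x$. The Feller and Markov properties give convergence of the finite-dimensional distributions, so it remains to prove tightness.

Fix $t$ and $R>\sup_j\|x_j\|$. By Assumption 2, there is $\delta\in(0,1)$ such that a path started on the sphere of radius $R+1$ stays in $\{\|x\|\ge R\}$ during $[0,\delta]$ with probability at least $1/2$. The strong Markov property gives

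$$
\mathbb P_{x_j}\Big(\sup_{s\le t}\|x(s)\|\ge R+1\Big)\le2\,\mathbb P_{x_j}\Big(\max_{k\delta\le t+1}\|x(k\delta)\|\ge R\Big).
$$

The upper limit of the right side is at most $2\,\mathbb P_x(\sup_{s\le t+1}\|x(s)\|\ge R)$, which vanishes as $R\to\infty$. The processes stopped at radius $R+1$ have bounded coefficients and are tight. Tightness of $(\mathbb P_{x_j})$ follows. ∎

**Theorem 3 (Completeness on the Whole Space).** *Let Assumption 1 and one of (A)–(D) hold. Then $G$ is almost surely reachable if and only if there is an everywhere finite ranking certificate. In cases (A)–(C), reachability also implies that $q_t\to0$ uniformly on compact sets.*

**Proof.** Sufficiency is Theorem 1. Let $G$ be almost surely reachable. By Theorem 2, it is enough to find a common tail on $X$. In cases (A)–(C), this follows from the last assertion.

*Case (A).* Put $\chi_j:=(1-j\operatorname{dist}(\cdot,X\setminus G))^+$. The probability that the path avoids $G$ on $[0,t]$ is the decreasing limit of the continuous functions

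$$
x\mapsto\mathbb E_x\prod_{i=0}^{2^j}\chi_j\big(x(it2^{-j})\big).
$$

It is therefore upper semicontinuous. It dominates $q_t$ and decreases to zero as $t\to\infty$, so Dini's theorem applies.

*Case (B).* We have $q_{t+1}\le P_1q_t$. The right side is continuous and decreases to zero, so Dini's theorem applies again.

*Case (C).* We have $q_{t+1}\le M_hq_t$ for $h\le1$. Apply Lemma 1 and let $h\downarrow0$.

*Case (D).* Call $x$ *accessible* if $p:=\mathbb P_z(\sigma_{\{x\}}\le j)>0$ for some rational $z$ and some integer $j$. In that case, the strong Markov property gives, for $t\ge j$,

$$
p\,q_t(x)\le\mathbb P_z\big(x(s)\notin G\text{ for all }s\in[j,t]\big).
$$

The right side tends to zero and depends only on $(z,j)$. Hence the accessible points have a common tail.

A point from which the path is almost surely constant lies in $G$. From any other point $x$, some $y\ne x$ is reached with positive probability. By path continuity and the strong Markov property, all points strictly between $x$ and $y$ are accessible. For distinct inaccessible $x$, the intervals of this kind that lie to the right of $x$ are disjoint, and so are those to the left. Thus only countably many points outside $G$ are inaccessible. Each of them has a common tail as a singleton, which completes the proof. ∎

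**Remark 1.** If uniqueness in law holds, the usual compactness argument based on Krylov's estimate derives the weak Feller property from (C). The gain over [1] then lies in the target. Without uniqueness, (C) includes systems that are not Feller. Let $y$ be a Brownian motion in $\mathbb R^3$ and let

$$
\mathrm dz=\operatorname{sign}(z)\,\mathrm dt+\gamma(y)\,\mathrm dW,\qquad \gamma(y)=\min\{1,\|y\|^{5/4}\}\ \ (y\ne0),\quad\gamma(0)=1,
$$

with $W$ independent of $y$. Condition (C) holds. From $y=0$, the stochastic integral is almost surely $o(t)$ as $t\downarrow0$. For a small fixed $t$ and every $\eta>0$, the solutions from $(0,\pm\eta)$ therefore satisfy $\pm z(t)\ge t/2$ with probability close to one, so the Feller property fails. Solutions are unique in law except from the origin, which is never visited at positive times. Selecting there the solution that starts upward gives a family satisfying Assumption 1.

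We now return to the rule of [1].

**Theorem 4 (Drift–Variant Pairs).** *Let Assumptions 1 and 2 and one of (A)–(C) hold. If the $F_\sigma$ set $G$ is bounded and almost surely reachable, then there is a drift–variant pair with $U=(1+V)\mathbf 1_{X\setminus G}$. In case (A), one can also arrange that $V$ and $\mathcal A^{\rm e}V$ are continuous, that $V$ is a ranking certificate, and that for every $r>0$ condition (6) holds with suitable constants.*

**Proof.** The idea is to replace the hitting time by killing at a continuous rate, and to sum a sequence of Laplace transforms of the cost accumulated before killing.

*Step 1: the summands.* Choose a continuous function $c\ge1+\|f\|+\|g\|^2$. Put $\kappa:=\operatorname{dist}(\cdot,X\setminus G)$ in case (A), and $\kappa:=(1-\operatorname{dist}(\cdot,G))^+$ otherwise. Let $C$ be the support of $\kappa$, which is compact. For $\lambda\in(0,1]$, define

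$$
Y_t:=\int_t^\infty\kappa(x(s))\exp\Big(-\int_t^s(\kappa+\lambda c)(x(u))\,\mathrm du\Big)\mathrm ds,\qquad v_\lambda(x):=1-\mathbb E_xY_0 .
$$

Then $0\le Y_t\le1$ and $\dot Y_t=(\kappa+\lambda c)(x(t))\,Y_t-\kappa(x(t))$. Integrating up to a stopping time and using the strong Markov property gives

$$
\mathcal A^{\rm e}v_\lambda=\kappa v_\lambda-\lambda c\,(1-v_\lambda). \tag{12}
$$

As $\lambda\downarrow0$, $v_\lambda$ decreases to $v_0(x):=\mathbb E_x\exp(-\int_0^\infty\kappa(x(s))\,\mathrm ds)$.

The part of the integral $Y_0$ beyond time $t$ is at most $\mathrm e^{-\lambda t}$, so $Y_0$ is a continuous function of the path. In cases (A) and (B), Lemma 2 shows that $v_\lambda$ is continuous and $v_0$ is upper semicontinuous.

*Step 2: $v_\lambda\to0$ uniformly on compact sets.* We first note that $\theta:=\sup_{\overline G}v_0<1$. In case (A), this holds because $v_0$ is upper semicontinuous and everywhere less than one. In the other cases, a path from $\overline G$ stays in $\{\kappa\ge1/2\}$ for a fixed positive time with probability at least $1/2$, by Assumption 2.

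The strong Markov property at $\sigma$ gives $v_0\le\theta$ on $X$. Hence

$$
v_0(x)\le\theta\,\mathbb E_x\exp\Big(-\int_0^t\kappa(x(s))\,\mathrm ds\Big)\longrightarrow\theta v_0(x)\qquad(t\to\infty),
$$

and $v_0=0$. In cases (A) and (B), Dini's theorem finishes the step. In case (C), the right side of (12) is locally bounded uniformly in $\lambda$. Stopping at the time $T$ from the proof of Lemma 1 gives $v_\lambda\le M_hv_\lambda+c'_Kh$ on a compact set $K$. Apply Lemma 1 and let $h\downarrow0$.

*Step 3: the drift.* Choose decreasing $\lambda_k\le2^{-k}$ with $v_{\lambda_k}\le2^{-k}$ on $\{\|x\|\le k\}$, and put $V:=\sum_{k\ge1}v_{\lambda_k}$. This series and the series of generators converge locally uniformly. Thus $V$ is locally bounded, and

$$
\mathcal A^{\rm e}V=\kappa V-c\sum_{k\ge1}\lambda_k(1-v_{\lambda_k})\le d\,\mathbf 1_C \tag{13}
$$

for some $d>0$.

Let $J:=\int_0^{\sigma_C}c(x(s))\,\mathrm ds$, so that $1-v_\lambda(x)\le\mathbb E_x\mathrm e^{-\lambda J}$. Until the integral of $c$ reaches a level $a$, both the displacement due to $f$ and the quadratic variation are at most $a$. Doob's inequality gives

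$$
\mathbb P_x(J\le a)\le\frac{a}{(\operatorname{dist}(x,C)-a)^2}\qquad\text{if }\operatorname{dist}(x,C)>a .
$$

Hence each $v_\lambda$ tends to $1$ at infinity. So $V$ is norm-like and satisfies **V1**.

*Step 4: the variant.* We have $\{U\le0\}=G$. With $H=1+r$, the set $\{0<U\le H\}$ equals $K_r:=\{V\le r\}\setminus G$, which is bounded. By Theorem 3, there is $h$ with $\mathbb P_x(\sigma<h)\ge1/2$ on $K_r$. Since $G\subseteq L$, condition **V2** holds with $\delta=1$ and $\epsilon=1/2$.

*Step 5: case (A).* Both $V$ and the generator in (13) are continuous, and $\kappa=0$ outside $G$. Among the first $\lfloor2V(x)\rfloor+1$ summands of $V(x)$, one is at most $1/2$. Therefore

$$
\mathcal A^{\rm e}V\le-\tfrac12\lambda_{\lfloor2V\rfloor+1}\qquad\text{on }X\setminus G .
$$

Any rate below the step function $r\mapsto\frac12\lambda_{\lfloor2r\rfloor+1}$ makes $V$ a ranking certificate.

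The set $K_r$ is now compact. Choose $\rho,\mu>0$ such that $\mathcal A^{\rm e}V\le-\mu$ within distance $\rho$ of $K_r$. Let $T$ be the first time the path is at distance $\rho$ from its start. A fourth-moment estimate gives $\mathbb P_x(T\le h)\le c''h^2$ on $K_r$ for $h\le1$. For small $h$, the variable $V(x)-V(x(h\wedge T))$ has mean at least $\mu h/2$, and it never exceeds $r$. Hence

$$
\mathbb P_x\Big(V(x(h))\le V(x)-\frac{\mu h}4\Big)\ge\frac{\mu h}{4r}-c''h^2,
$$

which is positive for small $h$. Since $U\le1+V$, with equality on $K_r$, this proves (6). ∎

## 5. Example Revisited: No Common Tail

We can now explain the failure in Section 2. Start (1) at $(3,z)$ with $z\in\Theta$, and take $a=2$. If $y$ reaches $k\ge12$ before $2$, then either $\sigma>k/4$, or $y$ reaches $k$ by time $k/4$. Since $|b|\le1$,

$$
\pi_k(z)\le q_{k/4}(3,z)+\mathbb P\Big(\max_{t\le k/4}W(t)\ge k/2\Big).
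$$

A common tail would give one sequence $m_k\to\infty$ with $\pi_k(z)=O(1/m_k)$ for all $z\in\Theta$, contrary to (2). Thus every initial distribution of (1) has a ranking certificate, by Corollary 1, but no countable family of ranking certificates covers the plane.

## 6. Sharpness for Non-degenerate SDEs

The noise in (1) is degenerate. We now show that invertibility of the noise at every point does not suffice, and that the exponent in (C) is optimal in the plane.

**Theorem 5.** *There are bounded Borel functions $f:\mathbb R^2\to\mathbb R^2$ and $\gamma:\mathbb R^2\to(0,1]$ such that (3) with $g=\gamma I$ has the following properties.*

1. *It is well posed, and $\det(gg^\top)^{-p}$ is locally integrable for every $0<p<1$.*
2. *The open unit disc $G$ is almost surely reachable.*
3. *There is no everywhere finite ranking certificate and no drift–variant pair.*

The system is a Brownian motion with a tree of small traps. The following lemma places one trap $D$ and reserves a disc $B'$ for its descendants.

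**Lemma 3.** *Let $B$ be the open disc of radius $R$ about $0$, let $0<p<1/4$, and let $\eta>0$. For every sufficiently small $r>0$, with $D:=\{\|x\|\le r\}$, there are a closed disc $B'\subset B\setminus\{\|x\|\le2r\}$ and a smooth function $u:\mathbb R^2\to[0,1]$ with compact support in $B$ such that:*

1. *$\Delta u\le\eta$, $u=1$ near $D$, and $u=2p$ near $B'$;*
2. *Brownian motion started in $B'$ hits $D$ before leaving $B$ with probability at least $p/2$.*

**Proof.** Put $a:=1/\log(R/2r)$ and $u_0(x):=a\log(R/\|x\|)$. Choose $z$ with $u_0(z)=p$. For small $r$, we have $2r<\|z\|<R/8$. Take a closed disc $E\subset\{\|x\|<R/4\}$ about $z$ on which $3p/4\le u_0\le3p/2$. Choose $b\in(0,a]$ so small that

$$
u_1(x):=u_0(x)+b\log\frac R{\|x-z\|}<2p\qquad\text{on }\partial E .
$$

Let $\chi$ be a smooth cutoff that equals $1$ for $\|x\|\le R/2$ and vanishes for $\|x\|\ge3R/4$. Then $\chi u_1\ge0$, and $\Delta(\chi u_1)\le c_Ra$ in the sense of distributions, with $c_R$ independent of $r$. For small $r$, $c_Ra\le\eta$.

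Truncate $\chi u_1$ from above at $2p$ on $E$ and at $1$ outside $E$. Neither truncation acts near $\partial E$, and both preserve the bound on the Laplacian. The result equals $1$ on $\{\|x\|\le2r\}$ and $2p$ near $z$. Mollify it at a small scale to obtain $u$, and let $B'\subset E$ be a small disc about $z$.

Finally, the hitting probability from $y\in B'$ equals $u_0(y)\log(R/2r)/\log(R/r)$. This is at least $p/2$ for small $r$. ∎

**Proof of Theorem 5.** *Step 1: one trap.* Given $T\ge1$ and $r\le1/16$, put $\Lambda:=4\log(T/r)$. On $D=\{\|x\|\le r\}$, set

$$
f(x)=-x/r,\qquad\gamma^2=r/\Lambda ,
$$

and let $f=0$, $\gamma=1$ for $r<\|x\|\le2r$. On the annulus $r/2<\|x\|<2r$, the process $\log\|x(t)\|$ is a supermartingale. From $\partial D$, it therefore reaches radius $r/2$ before radius $2r$ with probability at least $1/2$.

On $D$, put $v:=\Lambda\|x\|^2/(2r^2)$. The generator applied to $\mathrm e^v$ equals $r^{-1}\mathrm e^v(1-v)\le1/r$. From radius $r/2$, the probability of reaching $\partial D$ by time $T$ is thus at most $(\mathrm e^{\Lambda/8}+T/r)\,\mathrm e^{-\Lambda/2}\le1/2$.

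So a path started on $\partial D$ stays within radius $2r$ for time $T$ with probability at least $1/4$. We call $D$ a trap with delay $T$. For fixed $T$ and $p<1$,

$$
\int_D\det(gg^\top)^{-p}\,\mathrm dx=\pi r^{2-2p}\Lambda^{2p}\longrightarrow0\qquad(r\downarrow0). \tag{14}
$$

*Step 2: the tree.* Let $B'_\emptyset$ and $\widehat B$ be the closed discs of radii $1$ and $2$ about $(4,0)$. Put $p_k:=100^{-k}$. List the non-empty finite words $s=(s_1,\dots,s_k)$ of positive integers as $s^1,s^2,\dots$, each after its prefixes. Whenever a disc $B'_s$ has been defined, including for the empty word, choose pairwise disjoint open discs inside it, one for each child of $s$. The disc $B_s$ of a word of length $k$ is given a radius $R$ with $R^2\le p_k/4$.

We place the traps one at a time. Let $\Sigma_j$ be the system with the first $j$ traps and with $f=0$, $\gamma=1$ elsewhere. Its noise is isotropic and bounded away from zero, so it is well posed by time change and Girsanov's theorem. For $j\ge1$, choose $t_j$ such that $\Sigma_j$ leaves $\widehat B$ by time $t_j$ with probability at least $1-1/j$ from every state.

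For $s=s^i$ of length $k$, choose $\eta_s>0$ with

$$
\eta_s\le p_k\,2^{-(s_1+\dots+s_k)},\qquad\eta_st_j\le2^{-i}\quad(j<i).
$$

Apply a translate of Lemma 3 to $B_s$, $p_k$ and $\eta_s$. This gives $D_s$, $B'_s$ and $u_s$. Make $D_s$ a trap with delay $s_k$, with radius so small that (14) is at most $2^{-i}$ for $p=1-1/i$. Let $\Sigma$ be the system with all the traps. Since $\gamma\le1$, it has the integrability property in part 1.

*Step 3: well-posedness.* The function $u_s$ is constant near every trap. Indeed, the descendants of $D_s$ lie in $B'_s$, and all other traps except $D_s$ lie outside $B_s$. The generator of $\Sigma$, and of each $\Sigma_j$, applied to $u_s$ is therefore at most $\eta_s$. By Itô's formula, every weak solution of any of these systems from $x$ satisfies

$$
\mathbb P(\sigma_{D_s}\le t)\le u_s(x)+\eta_st. \tag{15}
$$

The words $s$ with $x\in B_s$ form a chain. For every member of the chain except a possible last one, $u_s(x)=2p_k$, where $k$ is the length of $s$. Also, the sum of $\eta_s$ over the words of length $k$ is at most $p_k$. Hence

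$$
e_j(x,t):=\sum_{i>j}\big(u_{s^i}(x)+\eta_{s^i}t\big)\longrightarrow0\qquad(j\to\infty).
$$

Take a solution of $\Sigma$, or of $\Sigma_{j'}$ with $j'>j$. Stop it at the hitting time of $\bigcup_{i>j}D_{s^i}$ and continue it with the dynamics of $\Sigma_j$. The result solves $\Sigma_j$. By (15), the two laws on $[0,t]$ differ by at most $e_j(x,t)$ in total variation.

This proves uniqueness in law for $\Sigma$. It also shows that the laws of $\Sigma_j$ converge in total variation on bounded time intervals. The limit solves the martingale problem of $\Sigma$, because the coefficients are uniformly bounded and converge pointwise.

*Step 4: reachability.* The probability that $\Sigma$ has not left $\widehat B$ by time $t_j$ is at most $1/j+e_j(x,t_j)$. This tends to zero by the choice of the numbers $\eta_s$.

From $\partial\widehat B$, Brownian motion hits $G$ before $B'_\emptyset$ with probability bounded below by some $c>0$. By recurrence, the same bound holds outside $\widehat B$. Thus $\mathbb P_x(\sigma<\infty)\ge c$ for all $x$. The Markov property and Lévy's zero–one law give part 2.

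*Step 5: no common tail.* For an infinite word $w$, let $x_w$ be the point common to the discs $B'_s$ of its prefixes. Let $s$ be the prefix of length $k$.

The Brownian motion $x_w+W$ leaves $B_s$ in mean time at most $R^2/2\le p_k/8$. By Lemma 3, it hits $D_s$ by time $1$ and before leaving $B_s$ with probability at least $3p_k/8$. The solution coincides with $x_w+W$ until it meets a trap. By (15), it meets a descendant of $D_s$ by time $1$ with probability at most $\sum_{j>k}3p_j<p_k/8$. So it hits $D_s$ before leaving $B_s$ with probability at least $p_k/4$. Step 1 gives

$$
q_{w_k}(x_w)\ge p_k/16\qquad\text{for all }k .
$$

Given any positive $\beta(t)\to0$, choose $w_k\ge k$ with $\beta(w_k)\le p_k/k$. Then $q_t(x_w)$ is not $O(\beta(t))$. Theorem 2 and Proposition 1 give part 3. ∎

## 7. Closed Targets for Linear SDEs

The two preceding counterexamples have discontinuous coefficients. With a closed target, the same obstruction occurs for linear dynamics.

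**Theorem 6.** *Consider $\mathrm dx=-x\,\mathrm dt+(0,0,1)^\top\mathrm dW$ in $\mathbb R^3$. There is a compact, almost surely reachable set $G$ such that $\{V<\infty\}$ is meagre for every ranking certificate $V$. In particular, no drift–variant pair exists.*

**Proof.** Identify $(x_1,x_2)$ with $\rho\,\mathrm e^{2\pi\mathrm i\theta}$, where $\theta\in\mathbb R/\mathbb Z$. The angle is constant, the radius at time $t$ is $\rho\,\mathrm e^{-t}$, and $x_3$ is an Ornstein–Uhlenbeck process. Define

$$
A_j:=\{\theta:2^j\theta\in[0,\tfrac12]\bmod1\},\qquad
K:=\{0\}\cup\bigcup_{j\ge0}\{\mathrm e^{-j}\mathrm e^{2\pi\mathrm i\theta}:\theta\in A_j\},
$$

and $G:=K\times[-1,1]$. Each $A_j$ is closed, so $G$ is compact.

Every $\theta$ has a binary expansion with infinitely many zeros, and hence lies in infinitely many $A_j$. From every initial state, $(x_1,x_2)$ therefore lies in $K$ along a deterministic sequence of times $t_i\to\infty$. Let $F$ be the event that $|x_3(t_i)|\le1$ for infinitely many $i$. Given the past up to any fixed time, the probability of $F$ is at least the stationary probability of $[-1,1]$, by the reverse Fatou lemma. Lévy's zero–one law gives $\mathbb P_x(F)=1$. Thus $G$ is almost surely reachable.

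Now let $x\notin G$ and $\rho>0$. The path can be in $G$ only at the times $j+\log\rho$ with $\theta\in A_j$, and these are at least one unit apart. Over such a gap, $x_3$ is conditionally Gaussian with variance at least $(1-\mathrm e^{-2})/2$. It therefore misses $[-1,1]$ with conditional probability at least some constant $p\in(0,1)$. At the first of these times, it misses with some probability $c_x>0$. With $N_k(\theta):=\#\{0\le j\le k:\theta\in A_j\}$, we obtain

$$
q_{k/2}(x)\ge c_x\,p^{N_k(\theta)}\qquad\text{for all large }k .
$$

Let $V$ be a ranking certificate with gauge $\varphi$. If $V(x)<\infty$, then (7) shows that $\theta$ lies in one of the sets

$$
F_M:=\{\theta:\ p^{N_k(\theta)}\varphi(k/2)\le M\text{ for all }k\ge M\},\qquad M=1,2,\dots
$$

Each $F_M$ is closed, because $N_k$ is upper semicontinuous.

Let $\theta_0$ be a dyadic number with denominator $2^i$, and choose $k\ge\max\{M,i\}$ with $p^i\varphi(k/2)>M$. For $0<\eta<2^{-k-1}$, the angle $\theta_0-\eta$ lies outside $A_i,\dots,A_k$. Hence $N_k(\theta_0-\eta)\le i$ and $\theta_0-\eta\notin F_M$. So $F_M$ is nowhere dense.

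The set $\{V<\infty\}$ is thus contained in the union of $G$, the axis $\{\rho=0\}$, and the sets $\{\theta\in F_M\}$, all of which are nowhere dense. The last assertion follows from Baire's theorem and Proposition 1. ∎

**Remark 2.** Corollary 1, applied to a non-degenerate Gaussian distribution, gives this system a ranking certificate that is finite Lebesgue almost everywhere. Theorem 6 shows that the exceptional null set cannot be removed and is always residual. It also shows that "strong Feller" cannot be weakened to "weak Feller" in case (B).

## 8. Conclusion

For strong Markov solutions of an SDE and $F_\sigma$ targets, one ranking certificate covers a set of initial states exactly when that set has a common tail. Almost sure reachability forces a common tail on the whole space in cases (A)–(D). For bounded targets and locally bounded coefficients, cases (A)–(C) also yield drift–variant pairs. The counterexamples show that the necessity theorem of [1] becomes false if either the Feller property or the openness of the target is deleted, and that the integrability exponent in (C) is sharp in the plane.

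These are existence results, and outside Theorem 4 in case (A) we claim no continuity for the certificates. We do not know whether every almost surely reachable closed semialgebraic target of a non-explosive polynomial SDE has an everywhere finite ranking certificate.
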